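# Two-Timescale Gradient Descent Ascent under the Polyak–Łojasiewicz Condition: Critical Stepsize Ratio and Tight Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study gradient descent ascent (GDA) for smooth minimax problems whose inner maximization satisfies the Polyak–Łojasiewicz (PL) condition with condition number $\kappa$. Existing global guarantees require the ascent stepsize to exceed the descent stepsize by a factor of order $\kappa^2$, while existing lower bounds only call for a factor of order $\kappa$. We show that the critical ratio is $\Theta(\kappa^2)$. Below it, GDA can fail from an open set of initial points, even on a real-analytic objective in four variables that is strongly convex for the minimizer. We then determine the sample complexity of GDA, optimized over constant stepsizes and batch sizes. It is $\Theta(\kappa^2\epsilon^{-2}+\kappa^4\sigma^2\epsilon^{-4})$ for nonconvex-PL problems with noise variance $\sigma^2$, and $\Theta(\kappa^3\log(1/\epsilon))$ for deterministic two-sided PL problems. For stochastic problems with a PL primal function, we improve the known upper bound by a factor of $\kappa$ and prove a matching lower bound.

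The lower bounds start from a game that is affine for the minimizer and in which the maximizer acts through a twist map of the plane. The twist preserves the PL inequality but creates an attracting cycle. Because the game is affine for the minimizer, a change of variable carries this cycle to stepsize ratio $r$ while the condition number grows only as $\sqrt r$. The improved upper bound uses a Lyapunov function that couples the Moreau envelope of the primal function with the best-response gap.

## 1 Introduction

Minimax optimization underlies generative adversarial networks (Goodfellow et al., 2014), adversarial training (Madry et al., 2018), and competitive reinforcement learning (Daskalakis et al., 2020). The default algorithm in these applications is gradient descent ascent (GDA). Since GDA with equal stepsizes may cycle, it is commonly run on two timescales (Heusel et al., 2017; Lin et al., 2020), with the maximizer's stepsize $r$ times that of the minimizer. This separation has a direct cost. Smoothness caps the larger stepsize, so the running time grows in proportion to $r$.

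When the maximizer is a neural network or a parametrized policy, concavity is not a realistic assumption. Its standard replacement is the Polyak–Łojasiewicz (PL) condition (Polyak, 1963; Karimi et al., 2016; Nouiehed et al., 2019). If the inner problem is PL with condition number $\kappa$, then GDA converges once $r$ is of order $\kappa^2$ (Yang et al., 2020, 2022; Cho and Yun, 2023). There is reason to suspect that this requirement is too conservative. On quadratic problems, and locally near nondegenerate solutions, a ratio of order $\kappa$ is necessary and sufficient (Li et al., 2022). If the same were true globally, the known complexity bounds for GDA would be loose by a factor of $\kappa$. This leads to the following question:

*Does GDA need a stepsize ratio of order $\kappa^2$ under the PL condition, and what is its exact complexity?*

We show that the quadratic ratio is necessary, and we find the complexity up to absolute constants. All of our results cover both simultaneous and alternating updates.

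### 1.1 Main Contributions

**The Critical Stepsize Ratio.** For every $r\ge1$, we construct an objective on $\mathbb R^2\times\mathbb R^2$ on which GDA with ratio $r$ fails from an open set of initial points, however small the stepsizes are. The objective is strongly convex for the minimizer with condition number $O(1)$, and PL for the maximizer with condition number $O(\sqrt r)$. The extragradient and optimistic variants fail on it as well.

**Tight Sample Complexity.** We prove lower bounds for all constant stepsizes and batch sizes. In the stochastic case they use a second obstruction: Gaussian noise in well-conditioned coordinates can cancel the gradient in an ill-conditioned coordinate without violating the PL inequality. The table summarizes the results when the smoothness constant and the initial gap are one and all condition numbers equal $\kappa$.

| Quantity | Earlier bounds for GDA | This paper |
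|---|---|---|
| Stepsize ratio | $\Omega(\kappa)$ and $O(\kappa^2)$ | $\Theta(\kappa^2)$ |
| Nonconvex-PL | $O(\kappa^2\epsilon^{-2}+\kappa^4\sigma^2\epsilon^{-4})$ | $\Theta(\kappa^2\epsilon^{-2}+\kappa^4\sigma^2\epsilon^{-4})$ |
| Two-sided PL, no noise | $\Omega(\kappa^2\log\frac1\epsilon)$ and $O(\kappa^3\log\frac1\epsilon)$ | $\Theta(\kappa^3\log\frac1\epsilon)$ |
| PL primal function, noise term | $\tilde O(\kappa^6\sigma^2\epsilon^{-1})$ | $\Theta(\kappa^5\sigma^2\epsilon^{-1}\log\frac1\epsilon)$ |

**A Sharper Lyapunov Function.** Earlier analyses under the PL condition add a constant multiple of the best-response gap to the primal function. We replace the primal function by its Moreau envelope, which lets us give the gap a weight of order $1/\kappa$. The dominant noise enters through the gap, so its effect shrinks by the same factor. This gives the upper bound in the last row of the table.

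### 1.2 Related Work

**Minimax Optimization under the PL Condition.** Nouiehed et al. (2019) analyzed a multi-step method for nonconvex-PL problems. Yang et al. (2020) proved linear convergence of alternating GDA under the two-sided PL condition, and the earlier upper bounds in the last two rows of the table come from their analysis. Yang et al. (2022) obtained the upper bound in the second row. They also showed that a smoothed variant has complexity $O(\kappa\epsilon^{-2})$ without noise and $O(\kappa^2\epsilon^{-4})$ with noise. Our results show that no choice of constant stepsizes and batch size gives plain GDA these rates. Doan (2022) studied the continuous-time dynamics, and Cho and Yun (2023) studied sampling without replacement.

**Timescale Separation and Lower Bounds.** Fiez and Ratliff (2021) and Li et al. (2022) studied the ratio needed for local convergence. Cho and Yun (2023) proved ratio-dependent lower bounds for simultaneous GDA using quadratic objectives. Their bound meets the upper bound if one imposes $r\gtrsim\kappa^2$, but is smaller by a factor of $\kappa$ once $r$ is optimized. For minimization, Yue et al. (2023) showed that PL functions are harder than strongly convex ones.

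**Cycles in Minimax Dynamics.** Hsieh et al. (2021) showed that an attracting cycle of the continuous-time dynamics traps many discrete algorithms, and we use an elementary form of this principle. The closest work to our construction is Mourrat (2026), who gave a two-sided PL function for which a trajectory of the equal-speed flow circles the saddle point. This shows that some separation can be necessary. As Section 5.1 explains, however, rescaling a fixed example that is curved in the minimizer's variable only rules out ratios of order $\kappa$. Our starting point is a convex-concave game composed with a nonlinear map, in the spirit of the hidden games of Vlatakis-Gkaragkounis et al. (2021).

**Moreau Envelopes and Noise-Induced Drift.** The Moreau envelope was used as a Lyapunov function for weakly convex minimization by Davis and Drusvyatskiy (2019), and for nonconvex-concave GDA by Lin et al. (2020). Our drift inequality for the envelope follows their argument, but retains the full difference between the function and its envelope. That fluctuations in some coordinates can exert a force on others is known from work on implicit regularization (Blanc et al., 2020). We use this effect to prove a lower bound.

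**Outline.** Sections 2 and 3 describe the problem and the algorithm. Section 4 states the results, Section 5 explains the constructions, and Section 6 concludes. The appendices contain the proofs.

## 2 Problem Formulation

We consider $\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}}f(x,y)$, where $f$ is $\ell$-smooth, meaning that $\nabla f$ is $\ell$-Lipschitz. We assume that the maximum in the *primal function* $\Phi(x)=\max_y f(x,y)$ is attained and that $\Phi^*=\inf_x\Phi(x)$ is finite. The *best-response gap* is $\delta(x,y)=\Phi(x)-f(x,y)$. We say that $f$ is $\mu$-PL in $y$ if
$$\|\nabla_y f(x,y)\|^2\ge 2\mu\,\delta(x,y)\qquad\text{for all }(x,y).$$
For $0<\mu\le\ell$, let $\mathcal F_{\rm NC}$ be the class of all such functions, in all finite dimensions, and let $\kappa=\ell/\mu$.

Gradients are accessed through an oracle that returns an unbiased estimate of $\nabla f$ with mean squared error at most $\sigma^2$. Different calls use independent randomness.

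We use three measures of error. The first is $\|\nabla\Phi(x)\|^2$. The second is $\|\nabla M(x)\|^2$, where
$$M(x)=\min_u\{\Phi(u)+\ell\|u-x\|^2\}$$
is the Moreau envelope of $\Phi$. Both gradients exist (Appendix B.1). The third is the total gap
$$\mathcal E(x,y)=\Phi(x)-\Phi^*+\delta(x,y).$$

**Notation.** We write $z=(x,y)$. The relation $a\lesssim b$ means that $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ means $a\lesssim b\lesssim a$. When convenient, we identify $\mathbb R^2$ with $\mathbb C$ and write $|\cdot|$ for the norm.

## 3 The Learning Dynamics

### 3.1 Two-Timescale Gradient Descent Ascent

> **Algorithm 1 (GDA).**
> **Input:** stepsizes $\alpha,\beta>0$, batch size $B\ge1$, and initial point $z_0$.
> For $t=0,1,\dots$:
> 1. $x_{t+1}=x_t-\alpha\,\widehat\nabla_x f(x_t,y_t)$
> 2. $y_{t+1}=y_t+\beta\,\widehat\nabla_y f(\tilde x_t,y_t)$

Here $\widehat\nabla$ is the average of $B$ oracle calls. The simultaneous version takes $\tilde x_t=x_t$, and the alternating version takes $\tilde x_t=x_{t+1}$. The *stepsize ratio* is $r=\beta/\alpha$.

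### 3.2 The Viewpoint of Algorithm 1 as Inexact Gradient Descent

Line 1 is gradient descent on $\Phi$ with a bias whose squared norm is $O(\kappa\ell\delta)$. One step can therefore raise $\Phi$ and $\delta$ by $O(\alpha\kappa\ell\delta)$ through this bias. Line 2 lowers $\delta$ by about $\beta\mu\delta$. The second effect dominates when $r\gtrsim\kappa^2$, which is the source of the usual requirement.

This calculation treats the bias as adversarial. For quadratic objectives it is not, so a matching lower bound has to use a nonquadratic objective.

## 4 Finite-Sample Analysis

Some of our results impose one of the following conditions on the minimizer. Let $0<\nu\le\ell$ and $\kappa_x=\ell/\nu$.

**Assumption 1 (PL primal function).** *For all $x$, $\|\nabla\Phi(x)\|^2\ge2\nu(\Phi(x)-\Phi^*)$.*

**Assumption 2 (Two-sided PL).** *The function $f$ is $\nu$-PL in $x$. That is, $\|\nabla_xf(x,y)\|^2\ge2\nu(f(x,y)-\inf_{x'}f(x',y))$ for all $(x,y)$.*

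Let $\mathcal F_{\rm P}$ and $\mathcal F_{2}$ be the subclasses of $\mathcal F_{\rm NC}$ that satisfy Assumptions 1 and 2, respectively. We have $\mathcal F_2\subset\mathcal F_{\rm P}$ by Lemma 2.

Our first result shows which ratios fail.

**Theorem 1.** *There is an absolute constant $c_0\in(0,1/16]$ with the following property. For all $\ell,r>0$, there are an $\ell$-smooth real-analytic function $f:\mathbb R^2\times\mathbb R^2\to\mathbb R$ and a set $\mathcal K_r$ with nonempty interior such that:*

1. *$f$ is $c_0\ell\min(1,r^{-1/2})$-PL in $y$ and $c_0\ell\min(1,r^{1/2})$-PL in $x$. If $r\ge1$, it is $c_0\ell$-strongly convex in $x$.*
2. *$\Phi(x)=\frac L2\|x\|^2$ for some $L$ with $c_0\ell\le L\le\ell\max(1,\sqrt r)$.*
3. *If $\beta=r\alpha$, $\max(\alpha,\beta)\le8/\ell$, and $z_0\in\mathcal K_r$, then Algorithm 1 with exact gradients satisfies*
$$\Phi(x_t)-\Phi^*\ge\mathcal E(z_0)/100>0\qquad\text{for all }t\ge0.$$

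Thus, when $\kappa\ge1/c_0$, every ratio $r\le c_0^2\kappa^2$ fails on some member of $\mathcal F_{\rm NC}$. Conversely, Proposition 2 below shows that $\nabla\Phi(x_t)\to0$ on all of $\mathcal F_{\rm NC}$ when gradients are exact, $\beta\le1/\ell$, and $r\ge128\kappa^2$. The critical ratio is therefore $\Theta(\kappa^2)$. If also $\kappa_x\ge1/c_0$, every ratio in $[(c_0\kappa_x)^{-2},(c_0\kappa)^2]$ fails on the smaller class $\mathcal F_2$.

**Remark.** The function in Theorem 1 has a single stationary point and is strongly convex-strongly concave near it, so a local analysis cannot detect the failure. Part 3 also holds for time-varying stepsizes with ratio $r$, and for the extragradient and optimistic variants (Appendix A.2).

We next state the upper bounds.

**Condition 1.** *The stepsizes satisfy $\beta\le1/\ell$ and $\alpha=\beta/(128\kappa^2)$, and $B=1$.*

**Theorem 2.** *Let $f\in\mathcal F_{\rm NC}$ and $\mathcal E(z_0)\le\Delta$. Under Condition 1, for all $T\ge1$,*
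$$\frac1T\sum_{t<T}\mathbb E\|\nabla\Phi(x_t)\|^2\lesssim\frac{\Delta}{\alpha T}+\kappa^2\ell\beta\sigma^2,\qquad
\frac1T\sum_{t<T}\mathbb E\|\nabla M(x_t)\|^2\lesssim\frac{\Delta}{\alpha T}+\kappa\ell\beta\sigma^2.\tag{1}$$
*If $f\in\mathcal F_{\rm P}$ and $T\ge14/(\alpha\nu)$, then*
$$\frac1T\sum_{t=T}^{2T-1}\mathbb E\,\mathcal E(z_t)\lesssim e^{-\alpha\nu T/14}\Delta+\kappa_x\kappa\beta\sigma^2,\tag{2}$$
$$\mathbb E\,\mathcal E(z_{2T})\lesssim e^{-\alpha\nu T/14}\Delta+(\kappa_x+\kappa)\kappa\beta\sigma^2.\tag{3}$$

For alternating updates, the first bound in (1) is due to Yang et al. (2022), and (3) with $\sigma=0$ is due to Yang et al. (2020). The improvement lies in the other noise terms. The corresponding term in the last-iterate bound of Yang et al. (2020) is of order $\kappa_x\kappa^2\beta\sigma^2$.

To state that these bounds cannot be improved, we define the complexity of optimally tuned GDA. An *instance* of a class $\mathcal F$ consists of a function $f\in\mathcal F$, an oracle, and an initial point with $\mathcal E(z_0)\le\Delta$. For an error measure $\mathrm{err}$ and a tolerance $\eta$, let
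$$\mathsf N(\mathcal F,\mathrm{err},\eta)=\inf_{\alpha,\beta,B}\ \sup_{\text{instances}}\ B\cdot\min\{t:\mathbb E[\mathrm{err}(z_t)]\le\eta\},$$
with $\min\emptyset=\infty$. The tuning may depend on all the parameters $\ell,\mu,\nu,\sigma,\Delta,\eta$.

**Theorem 3.** *There are absolute constants $\kappa_0,c>0$ such that the following hold for all $\kappa,\kappa_x\ge\kappa_0$ and $\sigma\ge0$.*

*If $\epsilon^2\le c\ell\Delta/\kappa$, then*
$$\mathsf N(\mathcal F_{\rm NC},\|\nabla\Phi\|^2,\epsilon^2)\asymp\frac{\kappa^2\ell\Delta}{\epsilon^2}\Big(1+\frac{\kappa^2\sigma^2}{\epsilon^2}\Big),\tag{a}$$
$$\mathsf N(\mathcal F_{\rm NC},\|\nabla M\|^2,\epsilon^2)\asymp\frac{\kappa^2\ell\Delta}{\epsilon^2}\Big(1+\frac{\kappa\sigma^2}{\epsilon^2}\Big).\tag{b}$$
*If $\epsilon\le c\Delta$, then*
$$\mathsf N(\mathcal F_{\rm P},\mathcal E,\epsilon)\asymp\kappa_x\kappa^2\Big(1+\frac{\kappa_x\kappa\sigma^2}{\ell\epsilon}\Big)\log\frac\Delta\epsilon.\tag{c}$$
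*If $\epsilon\le c\Delta$, $\sigma=0$, and the players are labeled so that $\kappa\le\kappa_x$, then*
$$\mathsf N(\mathcal F_{2},\mathcal E,\epsilon)\asymp\kappa_x\kappa^2\log\frac\Delta\epsilon.\tag{d}$$

Each expression is a product of three costs. The first is the cost of gradient descent on a smooth function, either $\ell\Delta/\epsilon^2$ or $\kappa_x\log(\Delta/\epsilon)$. The second is the factor $\kappa^2$ forced by Theorem 1. The third, in parentheses, is the amount by which noise forces $B/(\ell\beta)$ to grow.

For strongly concave problems, GDA with large batches needs $O(\kappa^3\epsilon^{-4})$ samples to make $\|\nabla\Phi\|\le\epsilon$ (Lin et al., 2020). Part (a) shows that this guarantee does not extend to PL problems for any batch size.

## 5 Construction of the Hard Instance and the Lyapunov Function

### 5.1 Removing the Stepsize Ratio by a Change of Variable

Suppose that GDA with equal stepsizes fails on a function $F$. Then GDA with ratio $r$ fails on $F(\sqrt r\,x,y)$, because the two iterations coincide in the variables $(\sqrt r\,x,y)$. This substitution leaves the PL constant in $y$ unchanged. It multiplies the Hessian blocks $\nabla^2_{xx}$, $\nabla^2_{xy}$, and $\nabla^2_{yy}$ by $r$, $\sqrt r$, and $1$.

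If $\nabla^2_{xx}F\ne0$, the new condition number is of order $r$, and we learn only that $r\gtrsim\kappa$ is necessary. If $F$ is affine in $x$, it is of order $\sqrt r$, which is what we want. Two issues arise.

1. **Issue 1.** The function must be PL in $y$ for every $x$ and still sustain a cycle, with no help from curvature in $x$.
2. **Issue 2.** A function that is affine in $x$, with a coefficient that is nonlinear in $y$, is not globally smooth.

### 5.2 A Twist Map for Creating a Cycle

For $x,y\in\mathbb C$, let
$$\theta(s)=\tfrac14\big(1-e^{2-2s}\big),\qquad F_0(x,y)=\operatorname{Re}\big(\bar x\,y\,e^{i\theta(|y|^2)}\big)-\tfrac12|y|^2 .$$
This is a quadratic game composed with the twist map $y\mapsto ye^{i\theta(|y|^2)}$, which rotates each circle around the origin by its own angle. The twist map is bi-Lipschitz, so the PL inequality survives.

Let $v_0=(-\nabla_xF_0,\nabla_yF_0)$. Without the twist, the flow $\dot z=v_0(z)$ would spiral into the origin. The twist adds a radial force on $y$ that cancels the damping at $|y|=1$. Indeed, $(x,y)=(e^{it},-ie^{it})$ solves the flow. This orbit is attracting, which resolves Issue 1 in the following robust form.

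**Proposition 1 (Proof in Appendix A.1).** *There are $h_0>0$ and a compact set $\mathcal K\subset\{(x,y):|x|,|y|\in[\frac12,2]\}$ with nonempty interior such that $z+h(v_0(z)+e)\in\mathcal K$ whenever $z\in\mathcal K$, $0\le h\le h_0$, and $\|e\|\le h_0$.*

### 5.3 Overcoming the Smoothness Issue

We let the twist fade as $|x|$ grows. Define
$$H(x,y)=\operatorname{Re}\big(\bar x\,y\,e^{i\theta(|x|^2+|y|^2)}\big).$$
Since $\theta'$ and $\theta''$ decay exponentially, $\|\nabla^2H\|\le\Lambda$ everywhere for an absolute constant $\Lambda\ge1$. For $\tau\ge0$, let
$$F_\tau(x,y)=\Lambda\tau|x|^2+\operatorname{Re}\big(\bar x\,y\,e^{i\theta(\tau^2|x|^2+|y|^2)}\big)-\tfrac12|y|^2.\tag{4}$$
For $\tau\in(0,1]$, the middle term equals $\tau^{-1}H(\tau x,y)$, so the three Hessian blocks of $F_\tau$ are $O(\tau)$, $O(1)$, and $O(1/\tau)$. With $\tau\asymp r^{-1/2}$, all three become $O(\sqrt r)$ after the change of variable. On $\mathcal K$, the function $F_\tau$ is a small perturbation of $F_0$, so Proposition 1 still applies.

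### 5.4 The Moreau Envelope for a Smaller Noise Term

For the upper bounds we use
$$V_1=\Phi-\Phi^*+\frac{\delta}{16},\qquad V_2=M-\Phi^*+\frac{\delta}{32\kappa}.$$
Up to the constant, $V_1$ is the Lyapunov function of Yang et al. (2020). The bias of Line 1 raises $\Phi$ by $O(\alpha\kappa\ell\delta)$, but it raises $M$ by only $O(\alpha\ell\delta)$. This permits the smaller weight on $\delta$ in $V_2$.

The motion of $x$ also raises $\delta$ by $O(\alpha\|\nabla\Phi\|^2)$. To absorb this, we keep $\Phi-M$ in the drift of the envelope and use $\Phi-M\gtrsim\|\nabla\Phi\|^2/(\kappa\ell)$.

**Proposition 2 (Proof in Appendix B.2).** *Let $f\in\mathcal F_{\rm NC}$, $\beta\le1/\ell$, and $\alpha\le\beta/(128\kappa^2)$. Then*
$$\mathbb E[V_1(z_{t+1})\mid z_t]\le V_1(z_t)-\frac\alpha8\|\nabla\Phi(x_t)\|^2+\ell\beta^2\sigma^2,\tag{5}$$
$$\mathbb E[V_2(z_{t+1})\mid z_t]\le V_2(z_t)-\frac{\alpha\ell}2\big(\Phi(x_t)-M(x_t)+\delta(z_t)\big)+\frac{\ell\beta^2\sigma^2}{16\kappa}.\tag{6}$$

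## 6 Conclusion

Under the PL condition, GDA needs a stepsize ratio of order $\kappa^2$, and Theorem 3 gives the resulting sample complexities up to absolute constants.

Three questions remain. First, our complexity lower bounds concern constant stepsizes, and a schedule that varies the ratio over time might do better. Second, the noise term in (c) is an upper bound for two-sided PL problems, but we prove it tight only on the larger class $\mathcal F_{\rm P}$. Third, it would be useful to know whether cycles of this kind occur for particular parametrizations, such as softmax policies.

# Appendices

Throughout the appendices we take $\ell=1$, so that $\mu=1/\kappa$ and $\nu=1/\kappa_x$. The general case follows by dividing $f,\sigma,\Delta,\epsilon$ by $\ell$ and multiplying the stepsizes by $\ell$.

## A Proof of Theorem 1

We first prove Proposition 1, then establish the properties of $F_\tau$, and finally change variables.

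### A.1 Proof of Proposition 1

Write $x=e^{a+i\xi}$ and $y=e^{b+i\zeta}$, and let
$$\varphi=\zeta+\theta(e^{2b})-\xi+\pi/2\pmod{2\pi}.$$
We work on the open set where $x,y\neq0$ and $\varphi\in(-\pi,\pi)$. There, $w=(a,b,\varphi)$ and $e^{i\xi}$ are smooth coordinates, and
$$F_0=e^{a+b}\sin\varphi-\tfrac12e^{2b}.$$
Let $k(b)=\frac{d}{db}\theta(e^{2b})=\exp(2b+2-2e^{2b})$, so that $k(0)=1$ and $k'(0)=-2$.

The Euclidean metric is $e^{2a}(da^2+d\xi^2)+e^{2b}(db^2+d\zeta^2)$. Hence the flow $\dot z=v_0(z)$ reads
$$\dot a=-e^{b-a}\sin\varphi,\qquad\dot\xi=e^{b-a}\cos\varphi,$$
$$\dot b=e^{a-b}\big(\sin\varphi+k(b)\cos\varphi\big)-1,\qquad\dot\zeta=e^{a-b}\cos\varphi.$$
It follows that
$$\dot\varphi=(e^{a-b}-e^{b-a})\cos\varphi+k(b)\,\dot b.$$
Thus $w$ obeys an autonomous equation with an equilibrium at $w=0$. The Jacobian there is
$$J=\begin{pmatrix}0&0&-1\\1&-3&1\\3&-5&1\end{pmatrix},\qquad\det(sI-J)=s^3+2s^2+5s+4=(s+1)(s^2+s+4).$$
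All eigenvalues have negative real part, so there is $Q\succ0$ with $J^\top Q+QJ=-I$.

Let $Z(z)=w^\top Qw$. Then $\langle\nabla Z,v_0\rangle=-\|w\|^2+O(\|w\|^3)$. We can therefore choose $\rho,\omega>0$ such that $\mathcal K'=\{Z\le2\rho\}$ is compact, $|x|,|y|\in[\frac12,2]$ on $\mathcal K'$, and $\langle\nabla Z,v_0\rangle\le-\omega Z$ on $\mathcal K'$. Set $\mathcal K=\{Z\le\rho\}$. This set is compact, has nonempty interior, and lies in the interior of $\mathcal K'$.

Let $z\in\mathcal K$ and $z^+=z+h(v_0(z)+e)$. If $h_0$ is small, the segment from $z$ to $z^+$ lies in $\mathcal K'$. Taylor's theorem then gives an absolute constant $C$ such that
$$Z(z^+)\le(1-\omega h)Z(z)+Ch(\|e\|+h).$$
Decrease $h_0$ so that $\omega h_0\le1$ and $2Ch_0\le\omega\rho$. Then $Z(z^+)\le\rho$. ∎

### A.2 Properties of $F_\tau$

**Lemma 1.** *There is an absolute constant $\tau_0\in(0,1/(2\Lambda)]$ such that the following hold for $0<\tau\le\tau_0$, with $\lambda=2\Lambda\tau\le1$.*

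1. *$F_\tau$ is $\Lambda\tau$-strongly convex in $x$ and $\frac14$-PL in $y$.*
2. *$\max_yF_\tau=\frac{1+\lambda}2|x|^2$ and $\min_xF_\tau=-\frac{1+\lambda}{2\lambda}|y|^2$.*
3. *On $\mathcal K$, we have $\max_yF_\tau\in[\frac18,4]$ and $\max_yF_\tau-F_\tau\le8$. Likewise, $-\lambda\min_xF_\tau\in[\frac18,4]$ and $\lambda(F_\tau-\min_xF_\tau)\le8$.*
4. *A step of exact GDA on $F_\tau$ with both stepsizes equal to $h\le\tau_0$ maps $\mathcal K$ into itself. This holds for simultaneous updates and for alternating updates in either order.*

*Proof.* Let $S_x(y)=y\,e^{i\theta(\tau^2|x|^2+|y|^2)}$. Since $|S_x(y)|=|y|$, completing the square in (4) gives
$$F_\tau=\frac{1+\lambda}2|x|^2-\frac12|S_x(y)-x|^2=\frac1{2\lambda}|\lambda x+S_x(y)|^2-\frac{1+\lambda}{2\lambda}|y|^2.\tag{7}$$
The rotation angle in $S_x(y)$ depends only on $|x|$ and $|y|$. Given $x$, we can make $S_x(y)=x$ by taking $|y|=|x|$ and then choosing the phase of $y$. Given $y$, we can make $\lambda x+S_x(y)=0$ by taking $|x|=|y|/\lambda$ and choosing the phase of $x$. This proves part 2. Part 3 follows from (7) and $|x|,|y|\in[\frac12,2]$.

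The Hessian in $x$ of $\tau^{-1}H(\tau x,y)$ has norm at most $\Lambda\tau$, which gives strong convexity.

For the PL inequality, consider $y\ne0$. In the radial and tangential frames at $y$ and $S_x(y)$, the Jacobian of $S_x$ is
$$\begin{pmatrix}1&0\\k&1\end{pmatrix},\qquad 0\le k=2|y|^2\theta'(\tau^2|x|^2+|y|^2)\le|y|^2e^{2-2|y|^2}\le\frac e2<\frac32.$$
Its smallest singular value is $\sqrt{1+k^2/4}-k/2\ge\frac12$. At $y=0$ the Jacobian is a rotation. By (7),
$$|\nabla_yF_\tau|^2\ge\tfrac14|S_x(y)-x|^2=\tfrac12\big(\max_yF_\tau-F_\tau\big).$$
This proves part 1.

For part 4, the field $v_\tau=(-\nabla_xF_\tau,\nabla_yF_\tau)$ is smooth in $(\tau,z)$, including at $\tau=0$. It is therefore bounded and Lipschitz on compact sets. Let $z\in\mathcal K$ and $\tau,h\le1$. Each block of the update evaluates $v_\tau$ within distance $O(h)$ of $z$. The update thus has the form $z+h(v_0(z)+e)$ with $\|e\|=O(\tau+h)$. Proposition 1 applies once $\tau_0$ is small enough. ∎

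The proof of part 4 applies unchanged to the extragradient update $z+hv_\tau(z+hv_\tau(z))$. It also applies to the optimistic update $z_t+h(2v_\tau(z_t)-v_\tau(z_{t-1}))$ with $z_{-1}=z_0$, since $\|z_t-z_{t-1}\|=O(h)$ as long as the past iterates lie in $\mathcal K$. For GDA, part 4 concerns a single step, so $h$ may vary with $t$.

### A.3 Completing the Proof

We take $c_0=\tau_0^2/16$ and repeatedly use $1/\Lambda\ge2\tau_0$.

**The case $r\ge1$.** Let $\tau=\tau_0/\sqrt r$ and $\gamma=\tau/(8\Lambda)$. Define $\mathcal K_r=\{(x,y):(\sqrt r\,x,y)\in\mathcal K\}$ and
$$f_r(x,y)=\gamma F_\tau(\sqrt r\,x,y)=\frac1{8\Lambda}\Big(\Lambda\tau_0^2|x|^2+H(\tau_0x,y)-\frac\tau2|y|^2\Big).$$
The Hessian of $f_r$ has norm at most $(2\Lambda+\Lambda+1)/(8\Lambda)\le1$.

By Lemma 1, $f_r$ is strongly convex in $x$ with modulus $\gamma r\Lambda\tau=\tau_0^2/8\ge c_0$. It is PL in $y$ with constant $\gamma/4=\tau_0/(32\Lambda\sqrt r)\ge c_0/\sqrt r$. Its primal function is $\frac L2|x|^2$, where
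$$L=(1+\lambda)\gamma r=(1+\lambda)\frac{\tau_0\sqrt r}{8\Lambda}\in[c_0,\sqrt r].$$

In the variables $(\sqrt r\,x,y)$, GDA on $f_r$ is GDA on $F_\tau$ with stepsizes $\gamma r\alpha$ and $\gamma\beta$. These are equal and at most $8\gamma\le\tau_0$. By Lemma 1(4), the iterates stay in $\mathcal K_r$. Lemma 1(3) then gives $\Phi(x_t)\ge\gamma/8$ and $0<\mathcal E(z_0)\le12\gamma$, which proves part 3.

**The case $r<1$.** Let $f(x,y)=-f_{1/r}(y,x)$ and $\mathcal K_r=\{(x,y):(y,x)\in\mathcal K_{1/r}\}$. Let $\tau,\gamma,\lambda$ be the parameters of $f_{1/r}$. Part 1 follows by exchanging the players.

By Lemma 1(2), the primal function is $\frac L2|x|^2$ with
$$L=(1+\lambda)\frac\gamma\lambda=\frac{1+\lambda}{16\Lambda^2}\in[c_0,1].$$
GDA on $f$ is GDA on $f_{1/r}$ with ratio $1/r$ and with the order of alternation reversed. The iterates therefore stay in $\mathcal K_r$. Lemma 1(3) gives $\Phi(x_t)\ge\gamma/(8\lambda)$ and $0<\mathcal E(z_0)\le12\gamma/\lambda$. ∎

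## B Proof of Theorem 2

### B.1 Properties of the Primal Function and Its Envelope

At a point $(x,y)$, write $N=\|\nabla\Phi(x)\|^2$ and $D=\Phi(x)-M(x)$. Let $\hat x$ be the minimizer in the definition of $M(x)$. Versions of parts 1, 2, and 5 below appear in Nouiehed et al. (2019) and Yang et al. (2020). We include proofs to fix the constants.

**Lemma 2.** *Let $f\in\mathcal F_{\rm NC}$.*

1. *$\Phi$ is differentiable, $\nabla\Phi(x)=\nabla_xf(x,y^*)$ for every maximizer $y^*$ of $f(x,\cdot)$, and*
$$-\tfrac12\|x'-x\|^2\le\Phi(x')-\Phi(x)-\langle\nabla\Phi(x),x'-x\rangle\le\tfrac{\kappa+1}2\|x'-x\|^2.$$
2. *We have $\|\nabla_x\delta\|^2\le6\kappa\delta$ and*
$$\delta(z')\le\delta(z)+\langle\nabla\delta(z),z'-z\rangle+\tfrac{\kappa+2}2\|x'-x\|^2+\tfrac12\|y'-y\|^2.$$
3. *$\|\nabla M(x)\|^2\le8D$ and $N\le8\kappa D$.*
4. *If $f\in\mathcal F_{\rm P}$, then $\Phi(x)-\Phi^*\le7\kappa_xD$.*
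5. *$\mathcal F_2\subset\mathcal F_{\rm P}$.*

*Proof.* (1) Since $\nabla_yf(x,y^*)=0$, we have $\|\nabla_yf(x',y^*)\|\le\|x'-x\|$. The PL inequality gives
$$0\le\Phi(x')-f(x',y^*)\le\tfrac\kappa2\|x'-x\|^2.$$
Smoothness gives
$$|f(x',y^*)-\Phi(x)-\langle\nabla_xf(x,y^*),x'-x\rangle|\le\tfrac12\|x'-x\|^2.$$
Together these prove the claim.

(2) The displayed inequality follows from part 1 and the smoothness of $f$. Take $y'=y$ and $x'=x-\nabla_x\delta/(\kappa+2)$. Since $\delta(z')\ge0$, we get $\|\nabla_x\delta\|^2\le2(\kappa+2)\delta\le6\kappa\delta$.

(3) By part 1, $\Phi+\frac12\|\cdot\|^2$ is convex. Hence $u\mapsto\Phi(u)+\|u-x\|^2$ is $1$-strongly convex, which gives $D\ge\frac12\|x-\hat x\|^2$. For such $\Phi$, the envelope is differentiable with $\nabla M(x)=2(x-\hat x)$ (Davis and Drusvyatskiy, 2019, Lemma 2.2). This proves the first inequality. For the second, part 1 gives
$$M(x)\le\Phi(x)+\min_u\Big\{\langle\nabla\Phi(x),u-x\rangle+\tfrac{\kappa+3}2\|u-x\|^2\Big\}\le\Phi(x)-\frac N{8\kappa}.$$

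(4) Since $\nabla\Phi(\hat x)=2(x-\hat x)$, Assumption 1 gives
$$\Phi(x)-\Phi^*=D+\|x-\hat x\|^2+\Phi(\hat x)-\Phi^*\le D+(1+2\kappa_x)\|x-\hat x\|^2\le7\kappa_xD.$$

(5) Apply Assumption 2 at $(x,y^*)$ and use $\inf_{x'}f(x',y^*)\le\Phi^*$. ∎

### B.2 Proof of Proposition 2

Condition on $z_t=(x,y)$ and denote the next iterate by $z^+=(x^+,y^+)$. Let $g=\nabla_xf(x,y)$ and $e=\nabla\Phi(x)-g=\nabla_x\delta$. The stepsize conditions give $\kappa\alpha\le1/128$ and $\beta/\kappa\ge128\kappa\alpha$. By Lemma 2(2),
$$\mathbb E\|x^+-x\|^2\le\alpha^2(\|g\|^2+\sigma^2)\le\alpha^2(2N+12\kappa\delta+\sigma^2).\tag{8}$$

**The Fast-Timescale Iterate.** Let $p=\nabla_yf(x,y)$ and $\tilde p=\nabla_yf(\tilde x_t,y)$. In both versions of the algorithm, $\|\tilde p-p\|\le\|x^+-x\|$. Since $\beta\le1$,
$$\begin{aligned}
\mathbb E\Big[-\langle p,y^+-y\rangle+\tfrac12\|y^+-y\|^2\Big]
&\le\mathbb E\Big[-\beta\langle p,\tilde p\rangle+\tfrac\beta2\|\tilde p\|^2\Big]+\tfrac12\beta^2\sigma^2\\
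&=-\tfrac\beta2\|p\|^2+\tfrac\beta2\mathbb E\|\tilde p-p\|^2+\tfrac12\beta^2\sigma^2\\
&\le-\tfrac\beta\kappa\delta+\tfrac12\mathbb E\|x^+-x\|^2+\tfrac12\beta^2\sigma^2.
\end{aligned}$$
Lemma 2(2) and $(\kappa+3)/2\le2\kappa$ now give
$$\mathbb E\,\delta(z^+)\le\delta-128\kappa\alpha\delta-\alpha\langle e,g\rangle+2\kappa\,\mathbb E\|x^+-x\|^2+\tfrac12\beta^2\sigma^2.$$
Moreover,
$$-\langle e,g\rangle=\|e\|^2-\langle e,\nabla\Phi(x)\rangle\le\tfrac54\|e\|^2+N\le\tfrac{15}2\kappa\delta+N.$$
Using (8) and $2\kappa\alpha^2\le\beta^2/2$, we obtain
$$\mathbb E\,\delta(z^+)\le\delta-120\kappa\alpha\delta+2\alpha N+\beta^2\sigma^2.\tag{9}$$

**The Slow-Timescale Iterate.** We have $-\langle\nabla\Phi(x),g\rangle\le-\frac12N+\frac12\|e\|^2\le-\frac12N+3\kappa\delta$. Lemma 2(1) and (8) give
$$\mathbb E\,\Phi(x^+)\le\Phi(x)-\tfrac\alpha4N+4\kappa\alpha\delta+\kappa\alpha^2\sigma^2.\tag{10}$$

For the envelope, smoothness and $f(\hat x,y)\le\Phi(\hat x)$ imply
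$$\langle g,\hat x-x\rangle\le f(\hat x,y)-f(x,y)+\tfrac12\|\hat x-x\|^2\le M(x)-f(x,y)=\delta-D.$$
Since $M(x^+)\le\Phi(\hat x)+\|x^+-\hat x\|^2$, it follows that
$$\mathbb E\,M(x^+)\le M(x)+2\alpha(\delta-D)+\mathbb E\|x^+-x\|^2.$$
By (8) and $N\le8\kappa D$,
$$\mathbb E\,M(x^+)\le M(x)-\alpha D+3\alpha\delta+\alpha^2\sigma^2.\tag{11}$$

**Combining the Inequalities.** Adding $1/16$ times (9) to (10) gives (5).

Next, add $1/(32\kappa)$ times (9) to (11) and use $N\le8\kappa D$. The coefficient of $\alpha D$ is at most $-1+\frac12$, and that of $\alpha\delta$ is $3-\frac{120}{32}=-\frac34$. The noise term is $\alpha^2\sigma^2+\beta^2\sigma^2/(32\kappa)\le\beta^2\sigma^2/(16\kappa)$. This gives (6). ∎

### B.3 Solving the Recursion

We have $0\le V_1,V_2\le\mathcal E$, and Condition 1 gives $\beta^2=128\kappa^2\alpha\beta$. Summing (5) proves the first bound in (1).

Write $D_t$ and $\delta_t$ for the values at $z_t$. Summing (6) over $k\le t<k+n$ gives
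$$\frac1n\sum_{t=k}^{k+n-1}\mathbb E[D_t+\delta_t]\le\frac{2\,\mathbb E V_2(z_k)}{\alpha n}+16\kappa\beta\sigma^2.\tag{12}$$
With $k=0$ and $n=T$, Lemma 2(3) yields the second bound in (1).

Now let $f\in\mathcal F_{\rm P}$. By Lemma 2(4), $V_2\le\mathcal E\le7\kappa_x(D+\delta)$. Hence (6) gives
$$\mathbb E V_2(z_{t+1})\le(1-\alpha\nu/14)\,\mathbb E V_2(z_t)+8\alpha\kappa\beta\sigma^2.$$
For all $t\ge T$, we therefore have
$$\mathbb EV_2(z_t)\le R:=e^{-\alpha\nu T/14}\Delta+112\kappa_x\kappa\beta\sigma^2.$$
Apply (12) with $k=n=T\ge14\kappa_x/\alpha$ and multiply by $7\kappa_x$. This bounds the left side of (2) by $2R$.

For (3), apply (12) with $n=\lceil1/\alpha\rceil\le2/\alpha\le T$ and $k=2T-n$. Since $V_1\le\mathcal E\le V_2+D+\delta$, some $t$ in this window satisfies
$$\mathbb EV_1(z_t)\le3R+16\kappa\beta\sigma^2\le4R.$$
By (5),
$$\mathbb EV_1(z_{2T})\le4R+n\beta^2\sigma^2\le4R+256\kappa^2\beta\sigma^2.$$
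Finally, $\mathcal E\le16V_1$. ∎

## C Proof of Theorem 3

We take $\kappa_0=4/c_0$, so that $\mu,\nu\le1/64$. The constant $c$ is taken small enough for the finitely many requirements below.

### C.1 The Upper Bounds

Use Condition 1 and Theorem 2. For a small absolute constant $c'$, take $\beta$ to be the minimum of $1$ and
$$\frac{c'\epsilon^2}{\kappa^2\sigma^2}\ \text{ in (a)},\qquad\frac{c'\epsilon^2}{\kappa\sigma^2}\ \text{ in (b)},\qquad\frac{c'\epsilon}{\kappa_x\kappa\sigma^2}\ \text{ in (c)},$$
with $\beta=1$ if $\sigma=0$. The tolerance is then met within $O(\Delta/(\alpha\epsilon^2))$ iterations in (a) and (b), and within $O((\alpha\nu)^{-1}\log(\Delta/\epsilon))$ iterations in (c). Substituting $\alpha=\beta/(128\kappa^2)$ gives the claims. The upper bound in (d) follows from (c) and Lemma 2(5).

### C.2 A Function That Cancels a Gradient

Let $\chi(u)=1-(\max\{0,1-\|u\|^2\})^2$ for $u\in\mathbb R^d$. Its gradient $4\max\{0,1-\|u\|^2\}\,u$ is $8$-Lipschitz, and
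$$0\le\chi(u)\le\min(1,2\|u\|,2\|u\|^2),\qquad\|\nabla\chi(u)\|\le\min(2,4\|u\|).$$
For $s\ne0$ and $m\in(0,\frac14]$, let $\varrho=64|s|/\sqrt m$. For $w\in\mathbb R$, define
$$W_{s,m}(w,u)=-\frac m2\|u\|^2-64s|s|\,\sin\Big(\frac{w}{64|s|}\Big)\,\chi\Big(\frac u\varrho\Big).$$

**Lemma 3.** *The function $W=W_{s,m}$ has the following properties.*

1. *$W+\frac m2\|u\|^2$ is $\frac14$-smooth.*
2. *$0\le-W\le\frac{17}{32}m\|u\|^2$, $\ \|\nabla_uW\|\ge\frac{15}{16}m\|u\|$, and $|\partial_wW|\le\frac1{32}\sqrt m\|u\|$.*
3. *If $w=0$ and $\|u\|\ge\varrho$, then $W=-\frac m2\|u\|^2$, $\ \partial_wW=-s$, and $\nabla_uW=-mu$.*

*Proof.* Let $A=W+\frac m2\|u\|^2$. Its gradient is locally Lipschitz. Almost everywhere, the $ww$, $wu$, and $uu$ blocks of its Hessian have norms at most $1/64$, $2/64$, and $8/64$. This proves part 1.

The bounds on $\chi$ give
$$|A|\le\frac{m\|u\|^2}{32},\qquad\|\nabla_uA\|\le\frac{m\|u\|}{16},\qquad|\partial_wA|\le\frac{\sqrt m\|u\|}{32}.$$
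These imply part 2. Part 3 holds because $\chi=1$ outside the open unit ball. ∎

For $L\in(0,\frac14]$ and $s>0$, define a function of two real variables by
$$g_m(x,v)=\tfrac L2x^2+W_{s,m}(x-s/L,\,v).\tag{13}$$
By Lemma 3, $g_m$ is $\frac12$-smooth and has primal function $\frac L2x^2$. It is $\frac m2$-PL in $v$, since $(\frac{15}{16})^2\ge\frac{17}{32}$. At $x_0=s/L$, we have
$$\partial_xg_m(x_0,v)=0\ \text{ and }\ \partial_vg_m(x_0,v)=-mv\ \text{ for }|v|\ge\varrho,\qquad\mathcal E(x_0,\varrho)=\frac{s^2}{2L}+2^{11}s^2.\tag{14}$$

### C.3 Stalling the Algorithm with Gaussian Noise

**Lemma 4.** *Let $g:\mathbb R\times\mathbb R\to\mathbb R$ be $\frac12$-smooth and $2\mu$-PL in its second variable $v$, with primal function bounded below and total gap $\mathcal E_g$. Suppose that $\partial_xg(x_0,v_0)=0$ and $\partial_vg(x_0,v_0)=p\ne0$. Suppose also that $\beta<8$ and $\beta\sigma^2/B\ge2^{15}p^2$.*

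*Then, for every $T$, there is an instance of $\mathcal F_{\rm NC}$ with the same primal function as $g$ such that*
$$\mathcal E(z_0)=\mathcal E_g(x_0,v_0)+2^{13}p^2,\qquad\mathbb P(x_t=x_0\text{ for all }t\le T)\ge\tfrac12.$$

*Proof.* Let $d=8(T+1)$ and $y=(v,u)\in\mathbb R\times\mathbb R^d$. With $W=W_{p,1/4}$, so that $\varrho=128|p|$, define
$$f(x,v,u)=g(x,v)+W(v-v_0,u).$$

*Membership in the class.* Both terms are $\frac12$-smooth. Since $\max_uW=0$, the primal function is unchanged, and $\delta=\delta_g-W$, where $\delta_g$ is the best-response gap of $g$. By Lemma 3(2) and the inequality $(a+b)^2\ge a^2/2-b^2$,
$$\|\nabla_yf\|^2\ge\frac12(\partial_vg)^2+\frac{15^2-1}{64^2}\|u\|^2\ge2\mu\delta_g+\frac7{17}(-W)\ge2\mu\delta.$$

*The initial point and the oracle.* Start at $(x_0,v_0,u_0)$ with $\|u_0\|=2\varrho$. By Lemma 3(3), this gives the stated value of $\mathcal E(z_0)$. Let $q=1-\beta/4\in(-1,1)$ and
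$$\varsigma^2=\frac{4\varrho^2(1-q^2)}{\beta^2}\le\frac{2\varrho^2}\beta\le\frac{\sigma^2}B.$$
The oracle adds $\mathcal N(0,\frac{B\varsigma^2}dI_d)$ noise to $\nabla_uf$ and is otherwise exact. Its mean squared error is at most $\sigma^2$. The noise in a batch average is $\xi_t\sim\mathcal N(0,\frac{\varsigma^2}dI_d)$.

*The trajectory.* Define $\bar u_0=u_0$ and $\bar u_{t+1}=q\bar u_t+\beta\xi_t$. At any point $(x_0,v_0,u)$ with $\|u\|\ge\varrho$, Lemma 3(3) gives $\nabla f=(0,0,-u/4)$. By induction, on the event that $\|\bar u_t\|\ge\varrho$ for all $t\le T$, the iterates are $(x_0,v_0,\bar u_t)$ up to time $T$.

The vector $\bar u_t$ is Gaussian with mean $q^tu_0$ and covariance $\frac{4\varrho^2(1-q^{2t})}dI_d$. Hence
$$\mathbb E\|\bar u_t\|^2=4\varrho^2,\qquad\operatorname{Var}\|\bar u_t\|^2\le\frac{2(4\varrho^2)^2}d.$$
Chebyshev's inequality gives $\mathbb P(\|\bar u_t\|<\varrho)\le4/d$. A union bound over $t\le T$ completes the proof. ∎

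### C.4 The Lower Bounds in (a), (b), and (c)

Fix $(\alpha,\beta,B)$ for which the supremum in the definition of $\mathsf N$ is finite. We derive successive restrictions on these parameters. The oracle is exact except in Step 3.

Every instance below has a primal function of the form $\Phi(x)=\frac L2\|x\|^2$. For such a function,
$$\|\nabla\Phi\|^2\ge\|\nabla M\|^2=\frac{8L}{(L+2)^2}\,\Phi\ge\frac89\min(L,1/L)\,\Phi,\qquad\mathcal E\ge\Phi.\tag{15}$$
Assumption 1 holds whenever $L\ge\nu$.

In (13), we take $(L,s)=(\frac14,2\epsilon)$ for (a) and (b), and $(L,s)=(\nu,3\sqrt{\nu\epsilon})$ for (c). By (15), the error at any point with $x=s/L$ exceeds twice the tolerance. Also, $s^2/L\le16c\Delta$. Any initial gap that is $O(s^2/L)$ is therefore at most $\Delta$ when $c$ is small.

**Step 1: $\alpha<2$ and $\beta<8$.** If $\alpha\ge2$, take $f=\frac12x^2-\frac12y^2$ with $y_0=0$ and $\Phi(x_0)=\Delta$. Then $|x_t|\ge|x_0|$ for all $t$, so the tolerance is never met.

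If $\beta\ge8$, take $f=g_{1/4}$ and start at $(s/L,\varrho)$. By (14) and induction, $x_t=s/L$ and $|v_{t+1}|=|1-\beta/4|\,|v_t|\ge\varrho$ for all $t$. Again the tolerance is never met.

**Step 2: $\beta/\alpha>c_0^2\kappa^2$.** Suppose that $r\le c_0^2\kappa^2$. The function in Theorem 1 then belongs to $\mathcal F_{\rm P}$, and $1/\kappa\le L\le\kappa$.

Replacing $f$ by $\rho^2f(\cdot/\rho)$ preserves the smoothness constant, the PL constants, and $\Phi$, and it dilates trajectories by $\rho$. We may therefore assume $\mathcal E(z_0)=\Delta$. Theorem 1 and (15) give
$$\Phi(x_t)\ge\frac\Delta{100},\qquad\|\nabla M(x_t)\|^2\ge\frac\Delta{200\kappa}$$
for all $t$. These exceed the tolerances when $c<1/200$, a contradiction.

**Step 3: The restriction due to noise.** For (a), let $g(x,v)=\frac14xv-\mu v^2$ and $(x_0,v_0)=(64\mu\epsilon,0)$. This function is $\frac12$-smooth and $2\mu$-PL in $v$, with $\Phi(x)=x^2/(64\mu)$. At $(x_0,v_0)$,
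$$\partial_xg=0,\qquad p=16\mu\epsilon,\qquad|\Phi'(x_0)|^2=4\epsilon^2,\qquad\mathcal E_g=128\mu\epsilon^2.$$

For (b) and (c), let $g=g_{4\mu}$ and $(x_0,v_0)=(s/L,\varrho)$. By (14), $\partial_xg=0$ at this point and $p^2=2^{14}\mu s^2$.

In each case, the initial gap in Lemma 4 is at most $\Delta$ for small $c$, and the error at $x_0$ exceeds twice the tolerance. If $\beta\sigma^2/B\ge2^{15}p^2$, then for every $T$, Lemma 4 gives an instance whose expected error exceeds the tolerance at all $t\le T$. This contradicts finiteness. Together with Step 1, we conclude that
$$\frac B\beta\gtrsim1+\frac{\sigma^2}{p^2},\qquad
p^2\asymp\begin{cases}\epsilon^2/\kappa^2&\text{in (a)},\\ \epsilon^2/\kappa&\text{in (b)},\\ \epsilon/(\kappa_x\kappa)&\text{in (c)}.\end{cases}$$
By Step 2,
$$\frac B\alpha\gtrsim\kappa^2\Big(1+\frac{\sigma^2}{p^2}\Big),\qquad\alpha<\frac8{c_0^2\kappa^2}\le\frac12.\tag{16}$$

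**Step 4: A slow instance.** Take $f=\frac L2x^2-\frac\mu2y^2$ with $L\le1$, $y_0=0$, and $\Phi(x_0)=\Delta$. Then $\Phi(x_t)=(1-\alpha L)^{2t}\Delta$.

For (a) and (b), let $L=8\epsilon^2/\Delta$. By (15),
$$\|\nabla M(x_t)\|^2\ge2\epsilon^2(1-\alpha L)^{2t}\ge2\epsilon^2(1-2\alpha Lt).$$
Meeting the tolerance requires $t\ge\Delta/(32\alpha\epsilon^2)$.

For (c), let $L=\nu$. Since $1-u\ge e^{-2u}$ on $[0,\frac12]$, meeting the tolerance requires $t\ge(4\alpha\nu)^{-1}\log(\Delta/\epsilon)$.

Multiplying by $B$ and using (16) proves the three lower bounds.

### C.5 The Lower Bound in (d)

Again fix parameters for which the supremum is finite. The function $\frac12x^2-\frac12y^2$ belongs to $\mathcal F_2$ and has $\mathcal E=\frac12(x^2+y^2)$. Starting on each axis with $\mathcal E(z_0)=\Delta$ shows that $\alpha,\beta<2$.

If $(c_0\kappa_x)^{-2}\le r\le(c_0\kappa)^2$, the function in Theorem 1 belongs to $\mathcal F_2$. After dilation it keeps $\mathcal E(z_t)\ge\Delta/100>\epsilon$ for all $t$, a contradiction. Hence
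$$\alpha<\frac2{(c_0\kappa)^2}\qquad\text{or}\qquad\beta<\frac2{(c_0\kappa_x)^2}.$$

Now take $f=\frac\nu2x^2-\frac\mu2y^2\in\mathcal F_2$, for which $\mathcal E=\frac\nu2x^2+\frac\mu2y^2$, and let $\mathcal E(z_0)=\Delta$. In the first case, starting on the $x$-axis requires
$$t\ge\frac1{4\alpha\nu}\log\frac\Delta\epsilon\gtrsim\kappa_x\kappa^2\log\frac\Delta\epsilon.$$
In the second case, starting on the $y$-axis requires
$$t\ge\frac1{4\beta\mu}\log\frac\Delta\epsilon\gtrsim\kappa\kappa_x^2\log\frac\Delta\epsilon\ge\kappa_x\kappa^2\log\frac\Delta\epsilon.$$
Since $B\ge1$, this proves (d). ∎
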